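# Fair Concurrent Training of Multiple Federated Models at the Minimax Rate: A Spectral-Norm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-model federated learning (MMFL), several models share one pool of clients, and a client can train only one model per round. The convergence guarantee of Siew et al. for fair MMFL requires bounded gradients and contains an error term that does not vanish. Later work removes that term, but identifies neither the best rate nor the best client-task allocation. We determine both for smooth, strongly convex losses with arbitrary data heterogeneity. To leading order, the minimax number of rounds needed to meet a prescribed error on every task is the squared spectral norm of an explicit client-task matrix, with constant exactly one. A Perron vector gives the optimal allocation. We also determine the remaining, noise-free cost up to one logarithmic factor. As consequences, we obtain the exact optimal rate for every level of α-fairness. We also show that any rule giving all clients the same task probabilities loses a factor of at least the stable rank of the matrix.

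## I. Introduction

Federated learning (FL) trains a model on data that stay with the clients [1]. The same devices often serve several applications, so several models may compete for their time. This setting is known as *multiple-model federated learning* (MMFL) [2]. Since some tasks are harder than others, an equal division of the clients can leave the hard tasks far behind.

Siew et al. [3] address this with FedFairMMFL, which sends each client to task $s$ with probability proportional to $f_s^{\alpha-1}$, where $f_s$ is the task's current loss. Their main guarantee (Theorem 4 and Corollary 6 of [3], building on [4]) assumes smoothness, strong convexity, bounded noise and bounded gradients. It gives a recursion for the parameter error, and from it
$$
\mathbb E f_s(w_s^{(T)})-f_s^*\le O\Big(\frac1T\Big)+\frac{8L\Gamma_s}{3\mu}\Big(\frac{\tilde\rho^\alpha}{\bar\rho^\alpha}-1\Big). \tag{1}
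$$
Here $\Gamma_s$ measures data heterogeneity, and $\bar\rho^\alpha,\tilde\rho^\alpha$ bound the skew of client selection. Zhang et al. [5] later obtained $O(1/T)$ parameter error with no residual term. Their leading constant still depends on the gradient bound and on heterogeneity.

These upper bounds do not tell us which combinations of task accuracies are attainable in $T$ rounds. We answer that question, and so identify the **fairest attainable outcome**.

### A. Research Challenges in Optimal Fair MMFL

The first challenge is that **the residual error is real**. Take two tasks, two always-active clients and $\alpha=1$. Let one task have data shares $(3/4,1/4)$, local losses $w^2/2$ and $(w-1)^2/2$, and exact gradients. FedFairMMFL renormalizes the shares over the selected clients. Each nonempty selection therefore moves the model toward $0$, $1$ or $1/4$, with equal probabilities. The mean iterate tends to $5/12$, whereas the optimum is $1/4$. The training rule itself has to change.

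Second, **the allocation couples all clients and tasks**. Each task needs some clients more than others, while each client has one slot per round. Comparing allocations exactly requires a training rule that loses no constant factor to client sampling, heterogeneity or momentum.

Third, **a lower bound must cover adaptive rules**, including those that observe current losses and take local steps, as FedFairMMFL does.

### B. Our Contributions

Let $p_{k,s}$ and $\sigma_{k,s}$ be the data share and gradient noise of client $k$ on task $s$. Let $c_k$ be its activity rate and $\tau$ its number of gradient calls per round. Let $\mu_s$ and $\varepsilon_s$ be the strong convexity and target squared error of task $s$. Our results are expressed through the matrix
$$
M_{k,s}=\frac{p_{k,s}\,\sigma_{k,s}}{\mu_s\sqrt{\tau c_k\varepsilon_s}} .
$$
Section II reviews earlier work. We then prove the following.

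- We give a training algorithm, **SpectralMMFL** (Section III), and a **convergence bound for each task** (Theorem 3). The bound has no residual term and needs no bound on gradients or heterogeneity.
- We determine the **minimax round complexity of MMFL** (Theorem 4, our main result). It is $(1+o(1))\|M\|_{2\to2}^2$ as the targets are scaled to zero. Under mild nondegeneracy conditions, the upper and lower bounds also match at finite accuracy, up to one logarithmic factor on the noise-free term.
- We find the **exact α-fair rate** for every $\alpha\in[1,\infty]$ (Corollary 5). We also bound the excess loss, with a leading term that is optimal up to a universal constant (Corollary 6).
- We show that rules treating all clients alike, including FedFairMMFL and sequential training, **lose a factor of at least** $\|M\|_F^2/\|M\|_{2\to2}^2$ (Corollary 7). This factor can equal the number of tasks.

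The lower bounds are proved in Section V, and Section VI evaluates the results on examples.

## II. Related Work

In **multi-model federated learning**, Bhuyan, Moharir and Joshi [6] analyze random and round-robin allocation with equal data shares and bounded gradients. They estimate the gain over sequential training by using upper bounds as proxies. FedAST [7] divides asynchronous requests among tasks by minimizing a sum of upper bounds, and FedACT [8] schedules jobs on heterogeneous devices. The closest work besides [3] is [5], which uses unbiased aggregation and stale updates, and minimizes a per-round variance summed over tasks. It also allows multiprocessor clients and a server bandwidth cap, which we do not treat. We know of no earlier minimax lower bound for MMFL.

Our training rule draws on **accelerated variance reduction**. It combines the estimator of SAGA [9], the negative momentum of Katyusha [10], per-component anchors [11], [12], and damped gradient memories [13]. Its potential function resembles that of the triple momentum method [14]. For a single finite sum, accelerated rates with order-optimal noise terms are known [15], as is the square-root dependence on individual smoothness constants [16], [17]. We do not claim these orders as new. The additional property needed here is a leading constant of one, for arbitrary client-specific probabilities.

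For **oracle lower bounds**, we use Nesterov's chain [18], split between machines as in [19] and hidden in random directions as in [20]. Our noise bound is a Gaussian Bayes argument whose prior is matched to the optimal allocation.

Finally, **optimal sample allocation** goes back to Neyman [21], and eigenvalue problems arise in equal-precision survey design [22]. Lemma 1 belongs to this tradition. It is a form of the Schur test for norms of nonnegative matrices (see also [23]). Our contribution is to show that this norm governs MMFL over all algorithms.

## III. Client-Task Allocation and Training for Multiple-Model FL

**MMFL framework:** There are $K$ clients and $S$ tasks. Task $s$ has global loss $f_s=\sum_kp_{k,s}F_{k,s}$ on $\mathbb R^d$, with minimizer $w_s^*$ and minimum $f_s^*$. The shares $p_{k,s}\ge0$ sum to one over $k$, and every client has a positive share in some task.

The sets of active clients are i.i.d. over rounds and independent of all other randomness. Client $k$ is active with probability $c_k>0$. We assume that the covariance matrix of the activity indicators is $\preceq\operatorname{diag}(c_1,\dots,c_K)$. This holds for independent activity. It also holds for a uniformly random set of $CK$ clients, as in [3], where the largest eigenvalue is $C(K-CK)/(K-1)\le C$.

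An algorithm may be randomized and fully adaptive. Each round has three steps.

1. The server may request exact values of any local losses at any points.
2. It sees the active set, assigns at most one task to each active client, and sends arbitrary messages.
3. Each assigned client makes $\tau$ stochastic gradient calls for its task, at adaptively chosen points, and uploads the results.

After $T$ rounds the server outputs $\hat w_1,\dots,\hat w_S$. The total number of loss evaluations may be any finite number $Q$ that does not depend on $d$. Our algorithm uses none.

**Fairness over tasks:** The tasks have separate parameters, so allocation cannot change their optimal losses. It determines how far each task is from its optimum. We therefore apply α-fairness to the errors $\mathbb E\|\hat w_s-w_s^*\|^2$ and minimize the $\ell_\alpha$ norm of this vector. The case $\alpha=1$ minimizes the average error, and $\alpha=\infty$ is max-min fairness.

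An *allocation* is a matrix $x\ge0$ with $\sum_sx_{k,s}\le1$ for every $k$. Under $x$, each active client $k$ independently draws task $s$ with probability $x_{k,s}$.

**SpectralMMFL training (Algorithm 1):** All tasks run Algorithm 1 simultaneously. We describe one task, dropping the index $s$ and ignoring clients with $p_k=0$. Let $\mu$ be its strong convexity modulus.

The allocation $x(t)$ of round $t$ may depend on the past, but is fixed before the active set is seen. Client $k$ then trains the task with probability $\pi_k=c_kx_k(t)$, and $I_k$ denotes the indicator of that event. We assume known lower bounds $\pi_k\ge q_k>0$. A client that receives a point $y$ averages $\tau$ stochastic gradients at $y$ and replies with
$$g_k=\mu^{-1}\cdot(\text{average gradient})-y .$$

> **Algorithm 1: SpectralMMFL, for one task.**
> *Input:* $w^0$, $\lambda\in(0,1/2]$, $\gamma>0$, and integers $T_0$ and $T\ge2T_0$. Put $r_k=\lambda q_k$ and $\theta_t=1/(\gamma+\max\{0,t-2T_0\})$.
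>
> *Warm-up, rounds $0,\dots,T_0-1$.* Send $w^0$ to the assigned clients. If some client replies fewer than $\lceil1/\lambda\rceil$ times, output $w^0$ and stop. Otherwise let $h_k$ be the average of the first $\lceil1/\lambda\rceil$ replies of client $k$, and set $w=v_k=a_k=w^0$.
>
> *Rounds $t=T_0,\dots,T-1$.* With $\theta=\theta_t$, compute for every $k$
> $$y_k=\frac{(1-2\theta)v_k+(r_k-2\theta)a_k+4\theta w}{1+r_k}.$$
> Send $y_k$ to each assigned client, receive $g_k$, and update
> $$\hat g=\sum_kp_k\Big[h_k+\frac{I_k}{\pi_k}(g_k-h_k)\Big],\qquad w^+=(1-\theta)w-\theta\hat g,$$
> $$v_k^+=y_k+4\theta(w^+-w),\qquad (a_k^+,h_k^+)=(a_k,h_k)+\frac{I_kr_k}{\pi_k}(y_k-a_k,\;g_k-h_k).$$
> *Output:* the final $w$.

The allocation that makes the algorithm optimal is given in (11) below.

**Overheads:** Clients keep no state and exchange one vector in each direction per round. The server stores and updates three vectors per client-task pair.

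## IV. Fairness and Convergence Guarantees

### A. Fairness Guarantees

For a nonnegative $K\times S$ matrix $B$ and an allocation $x$, define
$$V_s(B,x)=\sum_k\frac{B_{k,s}^2}{x_{k,s}},\qquad\text{with }0/0=0 .$$
The error of task $s$ will have this form, so we first find the fairest vector $V=(V_s)_s$. Let $\alpha'$ be the conjugate exponent of $\alpha$, and write $\|B\|_{2\alpha'\to2}=\max\{\|Bu\|_2:\|u\|_{2\alpha'}\le1\}$.

**Lemma 1 (Fairness and Operator Norms).** *For every $\alpha\in[1,\infty]$,*
$$\inf_x\|V(B,x)\|_\alpha=\|B\|_{2\alpha'\to2}^2,$$
*and the infimum is the same over strictly positive allocations. Moreover, there is a vector $u>0$ with $B^\top Bu\le\|B\|_{2\to2}^2\,u$ entrywise, and for $\alpha=\infty$ the infimum is attained by*
$$x_{k,s}=\frac{B_{k,s}u_s}{(Bu)_k}. \tag{2}$$

*Proof.* Replacing $x$ by $(1-\eta)x+\eta/S$ multiplies each $V_s$ by at most $1/(1-\eta)$. We may therefore restrict to positive allocations. By norm duality,
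$$\|V\|_\alpha=\max\Big\{\sum_s\beta_sV_s:\ \beta\ge0,\ \|\beta\|_{\alpha'}\le1\Big\}.$$
The sum is linear in $\beta$, which ranges over a compact convex set, and is convex and continuous in $x$. Sion's minimax theorem [24] lets us exchange the infimum and the maximum.

Put $\beta_s=u_s^2$ with $u\ge0$. Cauchy–Schwarz in each row gives
$$\inf_x\sum_k\sum_s\frac{(B_{k,s}u_s)^2}{x_{k,s}}=\sum_k\Big(\sum_sB_{k,s}u_s\Big)^2=\|Bu\|_2^2 .$$
Since $B\ge0$, maximizing over $u\ge0$ with $\|u\|_{2\alpha'}\le1$ gives the squared operator norm.

For the last claim, split the symmetric nonnegative matrix $B^\top B$ into irreducible diagonal blocks. Concatenate their positive Perron vectors, using $1$ for a zero block of size one. This gives $u$. For (2), we have $V_s(B,x)=(B^\top Bu)_s/u_s\le\|B\|_{2\to2}^2$. ∎

### B. Convergence Guarantees

We use the first three assumptions of [3], allowing the constants to vary. We do not use its fourth assumption, bounded gradients.

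**Assumption 1:** *Each $F_{k,s}$ is $L_s$-smooth.*

**Assumption 2:** *Each $F_{k,s}$ is $\mu_s$-strongly convex.* We write $\kappa_s=L_s/\mu_s$.

**Assumption 3:** *Each stochastic gradient of $F_{k,s}$ uses fresh independent randomness, is unbiased, and has mean squared error at most $\sigma_{k,s}^2$.*

We first analyze a single task. Put $\bar\sigma_k^2=\sigma_k^2/(\mu^2\tau)$, and require
$$\gamma\ge\frac5\lambda\max\Big\{\sqrt\kappa,\ \max_k\frac{1+\sqrt{\kappa p_k}}{q_k}\Big\}. \tag{3}$$
Every step size $\theta\le1/\gamma$ then satisfies
$$\theta\le\frac{r_k}4,\qquad 4\kappa\theta^2\le\frac{4\lambda^2}{25}\le\frac12,\qquad \frac{3\theta^2p_k}{q_k}\le\frac{r_k}{8\kappa}. \tag{4}$$

Define
$$\varphi_k(y)=\frac{F_k(y)}\mu-\frac{\|y\|^2}2,\qquad \psi_k(y)=\varphi_k(y)-\varphi_k(w^*)-\langle\nabla\varphi_k(w^*),y-w^*\rangle .$$
Both functions are convex and $(\kappa-1)$-smooth, and $\psi_k\ge\psi_k(w^*)=0$. The reply $g_k$ is unbiased for $\nabla\varphi_k(y_k)$, with variance at most $\bar\sigma_k^2$.

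To track the memory $(a_k,h_k)$, we use a probability measure $\nu_k$ on past query points. It starts as the point mass at $w^0$ and evolves by $\nu_k^+=\nu_k+(I_kr_k/\pi_k)(\delta_{y_k}-\nu_k)$. Its mean is $a_k$. Set
$$\Psi_k=\int\psi_k\,d\nu_k,\qquad e_k=h_k-\int\nabla\varphi_k\,d\nu_k,$$
$$\Phi=\|w-w^*\|^2+\frac12\sum_kp_k\big(\psi_k(v_k)+\Psi_k\big).$$

**Lemma 2 (Progress in One Round).** *Under Assumptions 1–3 and (3), in every round after the warm-up and conditionally on the past,*
$$\mathbb E\Phi^+\le(1-2\theta+2\theta^2)\Phi+\theta^2(1+4\kappa\theta^2)\sum_k\frac{p_k^2}{q_k}\big(\bar\sigma_k^2+2\|e_k\|^2\big), \tag{5}$$
$$\mathbb E\|e_k^+\|^2\le(1-r_k)\|e_k\|^2+r_k\lambda\bar\sigma_k^2 . \tag{6}$$

*Proof.* Write $\xi_k=g_k-\nabla\varphi_k(y_k)$ and $\Delta_k=\nabla\varphi_k(y_k)-\int\nabla\varphi_k\,d\nu_k$.

*Step 1: variance.* For fixed vectors $d_k$,
$$\mathbb E\Big\|\sum_k\Big(\frac{I_k}{\pi_k}-1\Big)d_k\Big\|^2\le\sum_k\frac{\|d_k\|^2}{\pi_k}.$$
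To see this, condition on the active set. The independent task draws contribute $\sum_k(1/\pi_k-1/c_k)\|d_k\|^2$ in expectation. The conditional mean has variance at most $\sum_k\|d_k\|^2/c_k$, by the covariance condition.

Take $d_k=p_k(\Delta_k-e_k)$ and add the independent gradient noise. Then $U=\mathbb E\|\hat g-\mathbb E\hat g\|^2$ satisfies
$$U\le\sum_k\frac{p_k^2}{q_k}\big(2\|\Delta_k\|^2+2\|e_k\|^2+\bar\sigma_k^2\big). \tag{7}$$

*Step 2: the global model.* Put $z=w-w^*$, $H=\sum_kp_k\nabla\psi_k(y_k)$ and $X=z+H$. Since $\sum_kp_k\nabla\varphi_k(w^*)=-w^*$, the increment $w^+-w$ has mean $-\theta X$ and second moment $\theta^2(\|X\|^2+U)$. Hence
$$\mathbb E\|w^+-w^*\|^2=(1-2\theta)\|z\|^2-2\theta\langle H,z\rangle+\theta^2(\|X\|^2+U). \tag{8}$$

*Step 3: the client terms.* A convex $\kappa$-smooth function $\psi$ satisfies [18, Theorem 2.1.5]
$$\psi(y)\le\psi(y')+\langle\nabla\psi(y),y-y'\rangle-\frac1{2\kappa}\|\nabla\psi(y)-\nabla\psi(y')\|^2 .$$
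Apply this to $\psi_k$ at $y=y_k$, with three choices of $y'$:

- $y'=v_k$, with weight $1-2\theta$, dropping the last term;
- $y'=w^*$, with weight $4\theta$, dropping the last term;
- $y'\sim\nu_k$, with weight $r_k-2\theta\ge r_k/2$, using Jensen's inequality on the last term.

Summing, and using the definition of $y_k$, gives
$$(1+r_k)\psi_k(y_k)\le(1-2\theta)\psi_k(v_k)+(r_k-2\theta)\Psi_k+4\theta\langle\nabla\psi_k(y_k),z\rangle-\frac{r_k}{4\kappa}\|\Delta_k\|^2 .$$
We also have $\mathbb E\Psi_k^+=(1-r_k)\Psi_k+r_k\psi_k(y_k)$. By smoothness,
$$\mathbb E\psi_k(v_k^+)\le\psi_k(y_k)-4\theta^2\langle\nabla\psi_k(y_k),X\rangle+8\kappa\theta^4(\|X\|^2+U).$$
Together these yield
$$\mathbb E[\psi_k(v_k^+)+\Psi_k^+]\le(1-2\theta)(\psi_k(v_k)+\Psi_k)+4\theta\langle\nabla\psi_k(y_k),z-\theta X\rangle+8\kappa\theta^4(\|X\|^2+U)-\frac{r_k}{4\kappa}\|\Delta_k\|^2 .$$

*Step 4: summation.* Multiply by $p_k/2$, sum over $k$, and add (8). The terms in $\langle H,z\rangle$ cancel. Using $1+4\kappa\theta^2\le3/2$,
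$$\mathbb E\Phi^+\le(1-2\theta)\Phi+\theta^2\Big[\frac32\|X\|^2-2\langle H,X\rangle\Big]+\theta^2(1+4\kappa\theta^2)U-\sum_k\frac{p_kr_k}{8\kappa}\|\Delta_k\|^2 .$$
The bracket equals $2\langle z,X\rangle-\frac12\|X\|^2\le2\|z\|^2\le2\Phi$. After substituting (7), the coefficient of $\|\Delta_k\|^2$ is at most $3\theta^2p_k^2/q_k-p_kr_k/(8\kappa)$, which is nonpositive by (4). This proves (5).

For (6), put $\lambda_k=r_k/\pi_k\le\lambda$. With probability $\pi_k$ we have $e_k^+=(1-\lambda_k)e_k+\lambda_k\xi_k$, and otherwise $e_k^+=e_k$. Now use $(1-\lambda_k)^2\le1-\lambda_k$ and $\pi_k\lambda_k^2\le r_k\lambda$. ∎

To first order, the contraction factor in (5) equals the factor $(1-\theta)^2$ of a running sample mean. This is why the next bound loses no constant.

**Theorem 3 (Parameter Convergence of Each Task).** *Under Assumptions 1–3 and (3), for $T_0\ge\gamma$ and $T\ge2T_0$, the output of Algorithm 1 satisfies*
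$$\mathbb E\|\hat w-w^*\|^2\le\frac{1+4\lambda}{T-2T_0+\gamma}\sum_k\frac{p_k^2\sigma_k^2}{\mu^2\tau q_k}+(\kappa+K)\,e^{-T_0/\gamma}\,\|w^0-w^*\|^2 . \tag{9}$$

*Proof.* Let $n$ be the number of warm-up replies of client $k$. Then $\mathbb Ee^{-n}\le(1-0.6q_k)^{T_0}$, and $q_k\ge5/(\lambda\gamma)$ by (3). Markov's inequality gives
$$\mathbb P(n<1/\lambda)\le\exp\big((1-3T_0/\gamma)/\lambda\big)\le e^{-T_0/\gamma}.$$
A failed warm-up thus contributes at most $Ke^{-T_0/\gamma}\|w^0-w^*\|^2$. From now on, expectations are restricted to the event that the warm-up succeeds.

The replies at $w^0$ can be drawn in advance, so initially $\mathbb E\|e_k\|^2\le\lambda\bar\sigma_k^2$. By (6), this bound persists. Let $W=(1+4\lambda)\sum_kp_k^2\bar\sigma_k^2/q_k$. Since $\lambda\le1/2$ and $\theta\le\lambda/5$,
$$(1+4\kappa\theta^2)(1+2\lambda)\le1+2.2\lambda\le(1-2\theta)(1+4\lambda).$$
Therefore (5) gives
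$$\mathbb E\Phi_{t+1}\le(1-2\theta_t+2\theta_t^2)\,\mathbb E\Phi_t+\theta_t^2(1-2\theta_t)W .$$
We claim that, for $t\ge T_0$,
$$\mathbb E\Phi_t\le W\theta_t+\kappa\|w^0-w^*\|^2\prod_{i=T_0}^{t-1}(1-\theta_i).$$
At $t=T_0$ this follows from the $(\kappa-1)$-smoothness of $\psi_k$. The induction step uses $1-2\theta_t+2\theta_t^2\le1-\theta_t$ and
$$(1-2\theta_t+2\theta_t^2)\theta_t+\theta_t^2(1-2\theta_t)=\theta_t(1-\theta_t)\le\theta_{t+1}.$$
At $t=T$ the product is at most $e^{-T_0/\gamma}$. Since $\Phi_T\ge\|\hat w-w^*\|^2$, (9) follows. ∎

Theorem 3 allows history-dependent allocation. In particular, it applies to the loss-based rule of [3] whenever those probabilities have a known positive lower bound.

We now optimize over all algorithms. Call an instance *admissible* if it satisfies Assumptions 1–3 and $\|w_s^*\|\le R_s$ for all $s$. For targets $\varepsilon_s>0$, let $T^*(\varepsilon)$ be the least $T$ for which some algorithm, given the problem constants, guarantees
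$$\mathbb E\|\hat w_s-w_s^*\|^2\le\varepsilon_s\quad\text{for all }s$$
on every admissible instance in every dimension. Define
$$A_{k,s}=\frac{p_{k,s}\sigma_{k,s}}{\mu_s\sqrt{\tau c_k}},\qquad M=A\operatorname{diag}(\varepsilon)^{-1/2},\qquad N=\|M\|_{2\to2}^2 .$$
Put $b_{k,s}=1+\sqrt{\kappa_sp_{k,s}}$ if $p_{k,s}>0$, and $b_{k,s}=0$ otherwise. Finally, let
$$D=\max\Big\{\max_s\sqrt{\kappa_s},\ \max_k\frac1{c_k}\sum_sb_{k,s}\Big\},\qquad \bar\varepsilon=\max_s\frac{\varepsilon_s}{R_s^2},\qquad \ell_\delta=\max_s\log\frac{8(\kappa_s+K)R_s^2}{\delta\varepsilon_s}. \tag{10}$$

**Theorem 4 (Round Complexity of MMFL).** *Suppose $\bar\varepsilon\le1/e$.*

*(a) For every $\delta\in(0,1]$, SpectralMMFL gives*
$$T^*(\varepsilon)\le(1+\delta)N+650\,\delta^{-2}D\,\ell_\delta .$$

*(b) $T^*(\varepsilon)\ge(1-\bar\varepsilon)N$.*

*(c) If all $\kappa_s\ge2$ and all $p_{k,s}\le1/2$, then $T^*(\varepsilon)\ge D/10$. If also $\kappa_sp_{k,s}\ge1$ whenever $p_{k,s}>0$, then $T^*(\varepsilon)\ge D\log(1/\bar\varepsilon)/16$.*

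*Proof of (a).* Let $\lambda=\delta/8$, and let $x^*$ be the allocation (2) for $B=M$. Use the fixed allocation
$$x_{k,s}=(1-\lambda)x_{k,s}^*+\lambda\frac{b_{k,s}}{\sum_{s'}b_{k,s'}}, \tag{11}$$
with $q_{k,s}=c_kx_{k,s}$. Then $q_{k,s}\ge\lambda b_{k,s}/D$, so $\gamma=5D/\lambda^2$ satisfies (3) for every task.

Take $w^0=0$, $T_0=\lceil\gamma\ell_\delta\rceil$ and $T=2T_0+\lceil(1+\delta)N\rceil$. By Lemma 1, the sum in (9) equals $\varepsilon_sV_s(M,x)\le\varepsilon_sN/(1-\lambda)$. For $\lambda\le1/8$ we have $1+4\lambda\le(1-\lambda)^2(1+8\lambda)$, so the first term of (9) is at most $(1-\lambda)\varepsilon_s$. The second is at most $\lambda\varepsilon_s$. Finally, $T\le(1+\delta)N+640\delta^{-2}D\ell_\delta+3$, and $D,\ell_\delta\ge1$. ∎

Parts (b) and (c) are proved in Section V. The theorem separates three costs.

*Noise:* The term $N$ is the cost of averaging gradient noise while the tasks compete for clients. If $A\ne0$ and all targets are scaled to zero together, then $T^*/N\to1$.

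*Depth:* The term $\sqrt{\kappa_s}$ counts the rounds that task $s$ needs even when it has all the clients.

*Load:* The term $c_k^{-1}\sum_sb_{k,s}$ is the time that client $k$ needs to serve all its tasks, even with exact gradients.

Let $E_\alpha(T)=\inf\{\|\varepsilon\|_\alpha:T^*(\varepsilon)\le T\}$ be the best α-fair error attainable in $T$ rounds.

**Corollary 5 (Exact α-Fair Rate).** *For every $\alpha\in[1,\infty]$,*
$$\lim_{T\to\infty}T\,E_\alpha(T)=\|A\|_{2\alpha'\to2}^2 .$$

*Proof.* Fix a positive allocation $x$ and a value of $\lambda$. Theorem 3 with $T_0=\lceil\sqrt T\rceil$ bounds the error of task $s$ by $\big((1+4\lambda)V_s(A,x)+o(1)\big)/T$, uniformly over admissible instances. Letting $\lambda\to0$ and applying Lemma 1 gives the upper bound.

For the lower bound, it suffices to consider attainable $\varepsilon$ with $\|\varepsilon\|_\alpha=O(1/T)$, so that $\bar\varepsilon\to0$. For $\|u\|_{2\alpha'}\le1$, Hölder's inequality and Theorem 4(b) give
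$$\|Au\|_2^2\le N\sum_s\varepsilon_su_s^2\le N\|\varepsilon\|_\alpha\le\frac{T\|\varepsilon\|_\alpha}{1-\bar\varepsilon}.\qquad∎$$

Converting parameter error to loss by smoothness alone, as in [3], would cost a factor $\kappa_s$. The proximal continuation of Davis et al. [25] avoids this.

**Corollary 6 (Loss Convergence).** *If $\bar\varepsilon\le1/e$, then $32N+O(D\ell_1^2)$ rounds suffice to ensure $\mathbb Ef_s(\hat w_s)-f_s^*\le\mu_s\varepsilon_s/2$ for all $s$. The lower bounds of Theorem 4 also hold for this goal.*

*Proof.* The lower bounds follow from $f_s(w)-f_s^*\ge\frac{\mu_s}2\|w-w_s^*\|^2$.

For the upper bound, all tasks run stages $j=0,\dots,J$, where $J=\lceil\log_4\max_s\kappa_s\rceil$. Drop the index $s$ and put $\hat w_{-1}=0$. Stage $j$ starts at $\hat w_{j-1}$ and adds $\frac{(4^j-1)\mu}2\|w-\hat w_{j-1}\|^2$ to every local loss. Call the resulting global loss $f^{(j)}$ and its minimizer $z_j$. The local losses are now $4^j\mu$-strongly convex, with condition number at most $\kappa$. We apply the construction of Theorem 4(a), with $\delta=1$, to obtain
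$$\mathbb E\|\hat w_j-z_j\|^2\le8^{-j-1}\varepsilon .$$

Since (9) is affine in the squared initial distance, this only requires $\mathbb E\|\hat w_{j-1}-z_j\|^2\le R^2$. That holds for $j=0$. For $j\ge1$, the proximal map of $f$ is firmly nonexpansive and fixes $w^*$. Hence both $\|\hat w_{j-1}-z_j\|$ and $\|z_j-w^*\|$ are at most $\|\hat w_{j-1}-w^*\|$. By induction and Minkowski's inequality,
$$(\mathbb E\|\hat w_j-w^*\|^2)^{1/2}\le\sum_{i\le j}(8^{-i-1}\varepsilon)^{1/2}\le R .$$

In stage $j$, the quantity $N$ becomes $8\cdot2^{-j}N$, and the logarithm is $O(\ell_1)$. Summing over the $O(\ell_1)$ stages gives the stated number of rounds.

Evaluating $f^{(j)}$ at $z_{j-1}$ shows that
$$f^{(j)}(z_j)\le f^{(j-1)}(z_{j-1})+\tfrac{4^j\mu}2\|\hat w_{j-1}-z_{j-1}\|^2 .$$
Smoothness gives $f(\hat w_J)\le f^{(J)}(z_J)+\frac{4^{J+1}\mu}2\|\hat w_J-z_J\|^2$. Since $f^{(0)}(z_0)=f^*$, telescoping yields $\mathbb Ef(\hat w_J)-f^*\le\frac\mu2\sum_j2^{-j-1}\varepsilon\le\mu\varepsilon/2$. ∎

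## V. Limits on Fair Convergence across Tasks

Fix a $T$-round algorithm that meets the targets. We may assume $\|\hat w_s\|\le R_s$, since projection onto this ball cannot increase the error on an admissible instance. Let $n_{k,s}$ count the rounds in which client $k$ trains task $s$. Under any distribution of instances,
$$\sum_s\mathbb En_{k,s}\le c_kT . \tag{12}$$

### A. The Cost of Gradient Noise

*Proof of Theorem 4(b).* Fix $T_1>\bar\varepsilon N$. By Lemma 1, there is a positive allocation $x$ with $V_s(M,x)<T_1/\bar\varepsilon$ for all $s$. Put $m_{k,s}=T_1c_kx_{k,s}$. Draw independent vectors
$$\vartheta_{k,s}\sim\mathcal N\Big(0,\frac{\sigma_{k,s}^2}{\mu_s^2\tau d\,m_{k,s}}I_d\Big),\qquad\text{and set}\quad F_{k,s}(w)=\frac{\mu_s}2\|w\|^2-\mu_s\langle\vartheta_{k,s},w\rangle .$$
Let the gradient noise be $\mathcal N(0,\sigma_{k,s}^2I_d/d)$.

The optimum $w_s^*=\sum_kp_{k,s}\vartheta_{k,s}$ is an isotropic Gaussian with
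$$\mathbb E\|w_s^*\|^2=\varepsilon_sV_s(M,x)/T_1<R_s^2 .$$
As $d\to\infty$, the instance is therefore admissible with probability tending to one. The outputs are bounded and $\mathbb E\|w_s^*\|^4=O(1)$. So the error of task $s$, averaged over the prior, is at most $\varepsilon_s+o(1)$.

A gradient call observes $\vartheta_{k,s}$ with isotropic Gaussian noise. A loss evaluation observes one linear functional of it. Each measurement is determined by earlier observations and independent randomness. By induction over the measurements, the final posterior is Gaussian and independent across pairs $(k,s)$. The posterior covariance of $\vartheta_{k,s}$ is
$$\frac{\sigma_{k,s}^2}{\mu_s^2\tau d\,(m_{k,s}+n_{k,s})}$$
times an orthogonal projector of rank at least $d-Q$.

No estimator has mean squared error below the expected posterior variance. Jensen's inequality thus gives
$$\varepsilon_s+o(1)\ge\Big(1-\frac Qd\Big)\sum_k\frac{c_kA_{k,s}^2}{m_{k,s}+\mathbb En_{k,s}}=\Big(1-\frac Qd\Big)\frac{\varepsilon_sV_s(M,x')}{T+T_1},$$
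where
$$x'_{k,s}=\frac{m_{k,s}+\mathbb En_{k,s}}{c_k(T+T_1)} .$$
By (12), $x'$ is an allocation, so $\max_sV_s(M,x')\ge N$ by Lemma 1. Letting $d\to\infty$ gives $T+T_1\ge N$. Now let $T_1\downarrow\bar\varepsilon N$. ∎

Call an algorithm *client-blind* if, in each round and before seeing the active set, it chooses one probability vector over tasks and draws every active client's task from it. Its training and aggregation rules are unrestricted. FedFairMMFL, for any $\alpha$, and sequential training are both client-blind. Let $T^*_{\rm blind}$ be the round complexity of this class.

**Corollary 7 (Gain from Client-Specific Allocation).** *If $M\ne0$, then*
$$\lim_{t\downarrow0}\frac{T^*_{\rm blind}(t\varepsilon)}{T^*(t\varepsilon)}=\frac{\|M\|_F^2}{\|M\|_{2\to2}^2}.$$
*The same limit holds for the best sequential algorithm.*

*Proof.* If all rows of $x$ equal $(x_s)_s$, then $V_s(M,x)=\|M_{\cdot,s}\|_2^2/x_s$. The infimum of $\max_sV_s$ over such allocations is $\|M\|_F^2$.

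Repeat the preceding proof with an $x$ of this form. For a client-blind algorithm, $\mathbb En_{k,s}/c_k$ does not depend on $k$, so $x'$ also has equal rows. Hence $T^*_{\rm blind}(\varepsilon)\ge(1-\bar\varepsilon)\|M\|_F^2$.

Applying Theorem 4(a) to one task at a time attains $\sum_s\|M_{\cdot,s}\|_2^2=\|M\|_F^2$ to leading order. Comparing with Theorem 4(a) and (b) gives the limit. ∎

### B. The Cost of Depth and Client Load

**Lemma 8 (Alternating Chain).** *Fix a task with $\kappa\ge2$, a set $\mathcal A$ of clients with total share $p\in(0,1/2]$, and $\eta>0$. Let $n$ count the rounds in which some client of $\mathcal A$ trains this task, and put $\chi=2/\sqrt{\kappa p}$. In every sufficiently large dimension there is a random admissible instance of the task, with exact gradients, such that*
$$\mathbb E\|\hat w-w^*\|^2\ge R^2\big(\mathbb E\,e^{-2\chi\min\{T,\,2n\}}-\eta\big).$$
*This holds however the other tasks are chosen, provided they are independent of this instance.*

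*Proof.* *Construction.* Fix an integer $m>T+1$ and a width $\omega>0$. Draw independent uniform unit vectors $u_1,\dots,u_m$ from mutually orthogonal subspaces of dimension $\lfloor d/m\rfloor$.

For $1\le j<m$, *link* $j$ is the constraint $|\langle u_j-u_{j+1},y\rangle|\le2\omega$. Let $\mathcal C_{\rm even}$ and $\mathcal C_{\rm odd}$ consist of the points with $\|y\|\le R$ that satisfy all even and all odd links, respectively. With $\beta=p(L-\mu)$, set
$$F_k(w)=\frac\mu2\|w\|^2+\begin{cases}\dfrac\beta{2p}\operatorname{dist}^2(w,\mathcal C_{\rm even})-\dfrac\zeta p\langle u_1,w\rangle,&k\in\mathcal A,\\[2mm]\dfrac\beta{2(1-p)}\operatorname{dist}^2(w,\mathcal C_{\rm odd}),&k\notin\mathcal A,\end{cases}$$
where $\zeta$ is chosen below. For a closed convex set $\mathcal C$, the function $\frac12\operatorname{dist}^2(\cdot,\mathcal C)$ is convex, with 1-Lipschitz gradient $w-\Pi_{\mathcal C}(w)$. So Assumptions 1 and 2 hold.

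*The optimum.* For $\omega=0$ and $\|w\|\le R$, the global loss is
$$\frac\mu2\|w\|^2+\frac\beta4\sum_{j<m}\langle u_j-u_{j+1},w\rangle^2-\zeta\langle u_1,w\rangle .$$
Define $\chi_0>0$ by $\cosh\chi_0=1+\mu/\beta$. Then $\chi_0\le\sqrt{2\mu/\beta}\le\chi$. Let $w^\circ=\sum_jw_j^\circ u_j$ have norm $(1-1/m)R$ and coordinates
$$w_j^\circ\propto\cosh\big((m+\tfrac12-j)\chi_0\big).$$
This vector satisfies the stationarity equations for $j\ge2$. Choose $\zeta$ so that it also satisfies the equation for $j=1$. Then $w^\circ$ is the minimizer. For each fixed $J$,
$$\sum_{j>J}(w_j^\circ)^2\to R^2e^{-2\chi_0J}\qquad(m\to\infty). \tag{13}$$

For $\omega>0$, the minimizer lies in the span of the $u_j$ by symmetry. On that span the problem is, up to isometry, independent of $d$ and of the draw. As $\omega\to0$ the losses converge locally uniformly, so strong convexity gives $w^*\to w^\circ$. In particular, the instance is admissible for small $\omega$.

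*A truncated run.* We simulate the algorithm with a *level* $J$, initially $0$. At level $J$, all queries on this task are answered with the links $j>J$ deleted. The *owners* of the level are the clients in $\mathcal A$ if $J$ is even, and the other clients if $J$ is odd. The level rises by one at the end of each round in which an owner trains the task. The final level is thus at most $\min\{T,2n\}$.

At level $J$, the truncated losses of non-owners involve only $u_1,\dots,u_J$. Those of owners also involve $u_{J+1}$. By rotational symmetry, their values at $w$ depend on $u_{J+1}$ only through $\langle u_{J+1},w\rangle$.

Fix $j$ and condition on all randomness except $u_j$. Record, in order of occurrence:

1. each point at which the server evaluates a loss of this task at level $j-1$;
2. for each query to a client that has a deleted link involving $u_j$, the projection of the query point onto that client's truncated set;
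3. the output, if the final level is below $j$.

A query of type 2 occurs either at a level below $j-1$, or at a non-owner at level $j-1$. Below level $j$, gradients that depend on $u_j$ are seen only by owners, in the round that raises the level to $j$. They reach nobody else until that round ends. Hence each recorded vector is determined by the inner products of $u_j$ with earlier recorded vectors.

The number of recorded vectors is at most some $Q'$ independent of $d$. Apply Gram–Schmidt to their components in the subspace of $u_j$. By rotational invariance, the successive inner products with $u_j$ are distributed as the first coordinates of a uniform unit vector. The projection of $u_j$ onto the span of these components therefore has expected squared norm at most $Q'/\lfloor d/m\rfloor$.

Vectors of types 2 and 3 have norm at most $R$. So, with probability tending to one as $d\to\infty$, and simultaneously for all $j$, they all satisfy $|\langle u_j,y\rangle|\le\omega$.

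*Conclusion.* On this event, every truncated projection satisfies the deleted links, and is therefore the true projection. The truncated run then coincides with the real run. If $J$ is its final level,
$$\|\hat w-w^*\|\ge\Big(\sum_{j>J}(w_j^\circ)^2\Big)^{1/2}-\omega\sqrt m-\|w^*-w^\circ\| .$$
Since $J\le\min\{T,2n\}$, the lemma follows from (13) by taking $m$ large, then $\omega$ small, then $d$ large. ∎

*Proof of Theorem 4(c).* Put $\Lambda=\log(1/\bar\varepsilon)\ge1$.

For depth, fix a task $s$. Some set of clients has total share in $[1/3,2/3]$: take one client of share at least $1/3$ if there is one, and otherwise add clients until the total reaches $1/3$. This set or its complement has share $p\in[1/3,1/2]$. Lemma 8 with $\eta\to0$ gives $e^{-2\chi T}\le\bar\varepsilon$, so
$$T\ge\frac{\sqrt{\kappa_s}\,\Lambda}{4\sqrt3}\ge\frac{\sqrt{\kappa_s}\,\Lambda}7 .$$

For load, fix a client $k$. Apply Lemma 8 with $\mathcal A=\{k\}$, independently and in a common dimension, to every task with $p_{k,s}>0$. For each such task,
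$$\mathbb E\exp\big(-8n_{k,s}/\sqrt{\kappa_sp_{k,s}}\big)\le\bar\varepsilon+\eta .$$
For small $\eta$ this gives $\mathbb P(n_{k,s}=0)\le1/2$. By Jensen's inequality, it also gives $\mathbb En_{k,s}\ge\frac18\sqrt{\kappa_sp_{k,s}}\log\frac1{\bar\varepsilon+\eta}$. Sum over tasks using (12), and let $\eta\to0$:
$$c_kT\ge\sum_{s:\,p_{k,s}>0}\max\Big\{\frac12,\ \frac\Lambda8\sqrt{\kappa_sp_{k,s}}\Big\}.$$
Each summand is at least $b_{k,s}/10$. When $\kappa_sp_{k,s}\ge1$, it is also at least $b_{k,s}\Lambda/16$. Both claims follow. ∎

## VI. Evaluation in Closed Form

We specialize to the setting of [3], with common $\mu$, $L$, $\sigma$ and activity rate $C$. Let $P=(p_{k,s})$ be the matrix of data shares. By Corollary 5, the best attainable error of the worst task is
$$(1+o(1))\,\frac{\sigma^2\,\|P\|_{2\to2}^2}{\mu^2\tau C\,T}.$$
The allocation (2) then depends only on $P$. Siew et al. suggested equalizing the tasks' convergence bounds, but expected this to require integer programming and estimates of $\sigma$ and $L$. For the leading term of the optimal bounds, a Perron vector of $P^\top P$ is enough.

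**Example 1: Equal data shares.** If all $p_{k,s}=1/K$, the optimal error is $(1+o(1))S\sigma^2/(\mu^2\tau CKT)$. It improves linearly in the number of clients and in $\tau$, and does not depend on heterogeneity. The matrix $P$ has rank one, so by Corollary 7 concurrent training has no first-order advantage over the best sequential algorithm.

**Example 2: Specialized clients.** Suppose each task is spread evenly over its own $K/S$ clients. Then $\|P\|_{2\to2}^2=S/K$ and $\|P\|_F^2=S^2/K$. Asymptotically, every client-blind algorithm needs at least $S$ times as many rounds as SpectralMMFL. By continuity, the ratio stays close to $S$ when every client also holds a small share of every other task.

## VII. Conclusion and Future Directions

We replaced the bound (1) with a characterization of what MMFL can achieve on smooth, strongly convex tasks. A spectral norm gives the exact leading term of the round complexity. Depth and client load give the rest, up to a logarithm.

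Several questions remain open. Our constant is exact for parameter error, but only within a universal factor for excess loss. The bounds are worst-case over dimension and heterogeneity, so they do not describe the progress that similar clients allow before every client has been heard from. When noise levels differ, our allocation assumes that they are known, and learning them during training is a natural next step.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] N. Bhuyan and S. Moharir, "Multi-model federated learning," *COMSNETS*, 2022.

[3] M. Siew, H. Zhang, J.-I. Park, Y. Liu, Y. Ruan, L. Su, S. Ioannidis, E. Yeh, and C. Joe-Wong, "Fair concurrent training of multiple models in federated learning," arXiv:2404.13841, 2024.

[4] Y. J. Cho, J. Wang, and G. Joshi, "Towards understanding biased client selection in federated learning," *AISTATS*, 2022.

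[5] H. Zhang, Z. Gong, Z. Li, M. Siew, C. Joe-Wong, and R. El-Azouzi, "Towards optimal heterogeneous client sampling in multi-model federated learning," arXiv:2504.05138, 2025.

[6] N. Bhuyan, S. Moharir, and G. Joshi, "Multi-model federated learning with provable guarantees," arXiv:2207.04330, 2022.

[7] B. Askin, P. Sharma, C. Joe-Wong, and G. Joshi, "FedAST: Federated asynchronous simultaneous training," *UAI*, 2024.

[8] M. S. Islam et al., "FedACT: Concurrent federated intelligence across heterogeneous data sources," arXiv:2605.00011, 2026.

[9] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[10] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[11] G. Lan and Y. Zhou, "Random gradient extrapolation for distributed and stochastic optimization," arXiv:1711.05762, 2017.

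[12] K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li, and Z.-Q. Luo, "Direct acceleration of SAGA using sampled negative momentum," *AISTATS*, 2019.

[13] A. Bietti and J. Mairal, "Stochastic optimization with variance reduction for infinite datasets with finite-sum structure," *NeurIPS*, 2017.

[14] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Systems Letters*, 2018.

[15] A. Kulunchakov and J. Mairal, "Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise," arXiv:1901.08788, 2019.

[16] Y. Jin, A. Sidford, and K. Tian, "Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods," arXiv:2202.04640, 2022.

[17] N. Wang and S. Zhang, "A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers," arXiv:2208.06524, 2022.

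[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[21] J. Neyman, "On the two different aspects of the representative method," *Journal of the Royal Statistical Society*, 1934.

[22] W. Niemiro and J. Wesołowski, "Fixed precision optimal allocation in two-stage sampling," *Applicationes Mathematicae*, 2001.

[23] D. W. Boyd, "The power method for $\ell^p$ norms," *Linear Algebra and its Applications*, 1974.

[24] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, 1958.

[25] D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang, "From low probability to high confidence in stochastic convex optimization," *Journal of Machine Learning Research*, 2021.
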